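# Stochastic approximation for smooth functions with a unique minimum of finite type

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Let $f$ be continuous on $R^k$, attain its infimum at a single point $\theta$, and be analytic near $\theta$. Its values are observed with centered, uncorrelated errors of bounded variance. Neither convexity nor a nonsingular Hessian is assumed. Let $\tau$ be the highest order to which $f-f(\theta)$ vanishes along a regular arc through $\theta$. We construct one procedure whose approximation $\hat\theta_t$ after $t$ observations satisfies

$$E\|\hat\theta_t-\theta\|^2=O(t^{-1}\log^{2\tau-2}t) \tag{1}$$

for each such $f$, with a constant depending on $f$. With normal errors, no procedure can replace $O$ by $o$ for all $f$ with a given $\tau$.

The functions of Fabian (1969) have $\tau=2$. For them his speed $o(t^{-1}\log^3t)$ is improved to the optimal $O(t^{-1}\log^2t)$, and his conjecture that $O(t^{-1})$ is unattainable is proved.

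If $f$ is only Hölder near $\theta$, of a known order $s>\tau$, the speed is $t^{-1+(\tau-1)/s}$, and we prove this optimal for noninteger $s$. We also find the exact power of the logarithm when an analytic minimum is known up to a change of coordinates. No claim is made about computational cost.

## 2. The results

Coordinates are written as superscripts, vector norms are Euclidean, $e_j$ is the $j$th unit vector, and $\partial^\alpha$ is the derivative with multi-index $\alpha$. Constants $C$ may change from line to line but do not depend on $n$, $m$ or $t$. Formula (1) of 2.4 is cited elsewhere as (2.4.1).

**2.1. Functions considered.** Fix $2<s\le\infty$ and a nonincreasing positive sequence $\epsilon_m$. Suppose that $\epsilon_m\ge2^{-m}$ for large $m$, and that $m^p\epsilon_m$ is eventually nonincreasing for every $p<s$. Put

$$m(t)=\min\{m\ge1:\ \epsilon_m\le t^{-1/2}\}. \tag{1}$$

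A function $g$ is *$\epsilon$-smooth on $N$*, with constant $B$, if for each $m\ge1$ there is a polynomial $p_m$ of degree at most $m$ with $|g-p_m|\le B\epsilon_m$ on $N$. In the interior of $N$ it then has continuous derivatives of all orders less than $s$ (see 3.1).

An *arc* at $\theta$ is a polynomial map $\gamma:R\to R^k$ with $\gamma(0)=\theta$ and $\gamma'(0)\ne0$. The *type* of $f$ at $\theta$ is the least positive integer $\tau$ for which no arc satisfies

$$f(\gamma(\xi))-f(\theta)=o(\xi^\tau),\qquad \xi\to0. \tag{2}$$

The class $\mathcal S$ consists of the continuous $f:R^k\to R$ which attain their infimum at exactly one point $\theta$, are $\epsilon$-smooth on some neighborhood of $\theta$, and have finite type $\tau<s$ there. The type is even, and it equals 2 exactly when the Hessian at $\theta$ is nonsingular.

**2.2. Remark.** Three cases are of particular interest.

(i) Let $\mathcal A$ be the class of continuous functions which attain their infimum at exactly one point and are analytic near it. Take $\epsilon_m=2^{-m}$ and $s=\infty$, so that $m(t)$ is of order $\log t$. Then $\mathcal A\subset\mathcal S$. Indeed, Taylor polynomials give $\epsilon$-smoothness on a small neighborhood. The type is finite by the inequality of Łojasiewicz (1959): near an isolated zero $\theta$, the absolute value of an analytic function is at least $c\|x-\theta\|^L$ for some $c,L>0$.

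(ii) Fabian's class $\mathcal C$ requires a bounded Hessian, the inequality $(x-\theta)\cdot\nabla f(x)\ge K_0\|x-\theta\|^2$ on $R^k$, and bounds $K_2\,j!\,r^j$ on the unmixed derivatives of order $j$ near $\theta$. The inequality gives $f(x)-f(\theta)\ge K_0\|x-\theta\|^2/2$, so $\tau=2$.

Moreover $\mathcal C\subset\mathcal A$, by a classical argument of Bernstein. Rescale a small cube about $\theta$ to $[-1,1]^k$. In each variable separately, $f$ extends holomorphically, with a uniform bound, to the disc of radius 2. Its tensor Chebyshev coefficients are therefore $O(2^{-\max_j\alpha_j})=O(2^{-|\alpha|/k})$. Hence its Chebyshev series converges on a complex neighborhood of the cube.

(iii) For finite $s$ take $\epsilon_m=m^{-s}$, so that $m(t)$ is of order $t^{1/(2s)}$. By Jackson's theorem, a function which is Hölder of order $s$ near $\theta$ is $\epsilon$-smooth near $\theta$. By Bernstein's inverse theorem, the converse holds for noninteger $s$ (see Timan (1963)).

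**2.3. Models.** The procedure searches for $k$ equations in the derivatives of $f$ which have $\theta$ as a simple root. A *model* consists of:

- a closed cube $V$, parallel to the axes, with rational center and rational half side $\rho$;
- positive integers $q<s$ and $B$;
- a polynomial map $P:R^d\to R^k$ with rational coefficients.

Here $d$ is the length of the vector $Jg=(\partial^\alpha g)_{1\le|\alpha|\le q}$. Let $V^*$ be the concentric cube with half side $2\rho$. A function $g:R^k\to R$ *obeys* the model if, for some $\vartheta\in V$, the following four conditions hold.

(a) On $V^*$, $|g|\le B$ and $g$ is $\epsilon$-smooth with constant $B$. On $V$, $\|Jg\|\le B$.

(b) $g(x)\ge g(\vartheta)$ for all $x\in R^k$.

(c) $\|x-P(Jg(x))-\vartheta\|\le\frac12\|x-\vartheta\|$ for all $x\in V$.

(d) For some $\gamma(\xi)=\vartheta+\sum_{i=1}^qb_i\xi^i$ with $\|b_1\|=1$ and all $\|b_i\|\le B$, the derivatives of $g\circ\gamma$ of orders $1,\dots,q$ vanish at $0$.

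Fix an enumeration $h_1,h_2,\dots$ of the models and an enumeration $z_1,z_2,\dots$ of the rational points of $R^k$.

**2.4. The design.** We use the nodes and weights of Fabian (1968; 1969, paragraphs 2.3–2.5):

$$u_i=\cos\frac{(m-i)\pi}{2m-1},\qquad v_i=\frac{(-1)^{i-1}(1-\frac12\delta_{im})}{(2m-1)u_i^2},\qquad i=1,\dots,m.$$

They satisfy $\sum_i v_iu_i^{2j-1}=\frac12\delta_{1j}$ for $1\le j\le m$, and $\sum_i u_i^{-2}=2m(m-1)+1$. In particular $2\sum_i|v_i|=2m-1$. Given a model, put $c=\rho/q$ and

$$\Delta_{m,j}g(x)=c^{-1}\sum_{i=1}^m v_i[g(x+cu_ie_j)-g(x-cu_ie_j)].$$

The product $\Delta_m^\alpha=\prod_j\Delta_{m,j}^{\alpha_j}$ agrees with $\partial^\alpha$ on polynomials of degree at most $2m$. For $1\le|\alpha|\le q$ it has the form

$$\Delta_m^\alpha g(x)=\sum_i\omega_i\,g(x+y_i),\qquad \|y_i\|\le\rho,\qquad W=\sum_i|\omega_i|\le(2m/c)^{|\alpha|}, \tag{1}$$

with at most $(2m)^q$ terms.

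At stage $n$ we take $m=m_n=m(2^n)$. To estimate the coordinate $\partial^\alpha f(x)$ of $Jf(x)$, replace each value $f(x+y_i)$ in $\Delta_m^\alpha f(x)$ by the mean of $\lceil2^n|\omega_i|/(dW)\rceil$ new observations. All $d$ coordinates together need at most $2^n+d(2m_n)^q$ observations.

**2.5. The approximating sequence.** The observation points of each stage are determined by the earlier stages. We assume that, conditionally on those stages, the errors of the current stage are uncorrelated, with mean zero and variance at most $\sigma^2$. The value of $\sigma$ need not be known.

Let $l_n=\lceil n^{1/3}\rceil$ and $X_1=0$. At stage $n$, observe $f$ at each of $z_1,\dots,z_{l_n}$ exactly $\lceil2^n/l_n\rceil$ times, and call the means $Z_{n,i}$.

A model is *acceptable* at stage $n\ge2$ if $V\subset\{\|x\|\le l_n\}$, if $d(2m_n)^q\le2^n$, and if some $g$ obeying it satisfies

$$|g(z_i)-Z_{n-1,i}|<1/l_{n-1},\qquad i\le l_{n-1}. \tag{1}$$

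The last requirement defines an open, hence measurable, set of data.

If $n=1$, or if none of $h_1,\dots,h_n$ is acceptable, put $X_{n+1}=0$. Otherwise use the first acceptable model. Let $\Pi$ be the projection onto its cube $V$, and let $Y_n$ be the estimate of $Jf(\Pi X_n)$ from 2.4. With $\bar Y_n$ the projection of $Y_n$ onto $\{\|y\|\le B\}$, put

$$X_{n+1}=\Pi\big(\Pi X_n-P(\bar Y_n)\big). \tag{2}$$

Stage $n$ uses at most $2^{n+2}$ observations, so fewer than $2^{n+2}$ are needed to construct $X_1,\dots,X_n$. Set $\hat\theta_t=X_n$ for $2^{n+2}\le t<2^{n+3}$, and $\hat\theta_t=0$ for $t<8$.

**2.6. Theorem.** *Under the assumption on the errors in 2.5, the procedure satisfies, for every $f\in\mathcal S$ of type $\tau$,*

$$E\|\hat\theta_t-\theta\|^2=O\big(t^{-1}m(t)^{2\tau-2}\big), \tag{1}$$

*with a constant depending on $f$ and $\sigma$. In particular, the choice $\epsilon_m=2^{-m}$ gives $O(t^{-1}\log^{2\tau-2}t)$ for every $f\in\mathcal A$, and $O(t^{-1}\log^2t)$ for every $f\in\mathcal C$.*

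In the lower bounds, a *procedure* is any measurable, possibly randomized, rule which chooses observation points sequentially and computes $\hat\theta_t$ from the first $t$ observations. *Normal errors* are independent $N(0,\sigma^2)$ errors with $\sigma>0$.

**2.7. Theorem.** *Let the errors be normal, let $\tau<s$ be a positive even integer, and let $T$ be an infinite set of positive integers. For every procedure there is a convex $f\in\mathcal S$ of type $\tau$ such that*

$$\limsup_{t\to\infty,\ t\in T}\ t\,m(t)^{2-2\tau}E\|\hat\theta_t-\theta\|^2>0. \tag{1}$$

*If $\epsilon_m=2^{-m}$, then $f$ can be taken in $\mathcal A$, and in $\mathcal C$ when $\tau=2$.*

**2.8. Minima of known shape.** A *shape* is an analytic germ $F$ at $0\in R^k$ with a strict minimum $F(0)=0$. Let $\mathcal A_F$ consist of those $f\in\mathcal A$ which equal $f(\theta)+F\circ\Phi$ near $\theta$, for some analytic local diffeomorphism $\Phi$ with $\Phi(\theta)=0$.

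Let $\kappa(F)$ be the largest integer $\kappa$ for which there is a polynomial vector field $w$ with

$$w(0)\ne0,\qquad w(x)\cdot\nabla F(x)=O(\|x\|^\kappa). \tag{1}$$

By truncation, analytic fields give the same number, so $\kappa$ is unchanged by analytic changes of coordinates. Following the integral curve of $w$ through $0$ shows that $1\le\kappa\le\tau-1$. The second inequality can be strict: $y^4+x^4y^2+x^8$ has $\kappa=5$ and $\tau=8$.

**2.9. Theorem.** (i) *For every countable family of shapes there is a procedure which, with errors as in 2.5, satisfies*

$$E\|\hat\theta_t-\theta\|^2=O\big(t^{-1}\log^{2\kappa(F)}t\big) \tag{1}$$

*for each $F$ in the family and each $f\in\mathcal A_F$, with a constant depending on $f$ and $\sigma$.*

(ii) *With normal errors, for every shape $F$ and every procedure there is an $f\in\mathcal A_F$ for which* (1) *fails when $O$ is replaced by $o$.*

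(iii) *With normal errors and $k=3$, no procedure satisfies* (1) *for all shapes $F$ and all $f\in\mathcal A_F$.*

**2.10. Remark.** Theorem 2.7 with $\tau=2$ proves the conjecture in Remark 2.7 of Fabian (1969).

For nondegenerate minima and finite smoothness, the speed $t^{-1+1/s}$ goes back to Fabian (1967), and its minimax optimality to Chen (1988) and Polyak and Tsybakov (1990). Bach and Perchet (2016) let the order of smoothness grow like $\log t$, without determining the best power of the logarithm. Akhavan, Chzhen, Pontil and Tsybakov (2024) replace strong convexity by the Polyak–Łojasiewicz inequality, which at an isolated minimum still forces $\tau=2$. Zhang et al. (2026) and Loginov et al. (2026) determine the dependence on the dimension under strong convexity.

Without strong convexity there are bounds on $Ef(\hat\theta_t)-f(\theta)$, for example in Bach and Perchet (2016) and in Wang, Balakrishnan and Singh (2018). For $f(x)=(x-\theta)^\tau$, however, even a bound $O(t^{-1})$ on that quantity yields only $O(t^{-2/\tau})$ for the squared error. Akhavan, Louati and Tsybakov (2026) minimize a prescribed derivative of $f$, assumed strongly convex. For a derivative of order $\tau-2$ their exponent agrees with ours, but the equation to be solved is given in advance.

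Several ideas in the proof are borrowed. Making a singular root simple by differentiation is known as deflation; see Leykin, Verschelde and Zhao (2006) and Giusti and Yakoubsohn (2017). What is needed here in addition is that rational equations in derivatives of order at most $\tau-1$ always suffice. Our proof of this uses the exponential of a derivation, as in a lemma of Zariski (1965). Selecting the first unrefuted member of a list of closed hypotheses follows Cover (1973) and Dembo and Peres (1994). The lower bounds rest on Le Cam's two-point method.

**2.11. Remark.** Like Fabian's theorem, ours concern each fixed $f$, and they do not replace the uniform bounds just cited. Near a degenerate minimum they cannot be made uniform. The minima of the two functions $x^4\pm\frac12\sigma t^{-1/2}\sin x$ are at a distance of order $t^{-1/6}$. By 3.6, with normal errors, one of the two has risk at least a constant times $t^{-1/3}$ at time $t$. A similar gap between individual and uniform speeds occurs for finite mixtures (Heinrich and Kahn (2018)).

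## 3. Proofs

**3.1. Preliminaries.** The assumptions on $\epsilon_m$ give, for every $0<p<s$,

$$\epsilon_M\le C(m/M)^p\epsilon_m\quad(M\ge m),\qquad m(t)^p=o(t^{1/2}),\qquad m_n\ge n/2\quad(n\text{ large}). \tag{1}$$

For the second relation, use $\epsilon_{m(t)-1}>t^{-1/2}$ and the first relation with a slightly larger $p$.

Let $g$ be $\epsilon$-smooth on $V^*$ with constant $B$, and let $1\le|\alpha|\le q<s$. Since $\Delta_M^\alpha$ is exact on $p_{2M}-p_M$, (2.4.1) gives

$$\sup_V|\partial^\alpha(p_{2M}-p_M)|\le CM^q\epsilon_M .$$

Sum over $M=m,2m,4m,\dots$, using (1) with $q<p<s$. The differentiated series converges uniformly. Applied to small cubes, this proves the differentiability asserted in 2.1. It also gives $\sup_V|\partial^\alpha(g-p_m)|\le Cm^q\epsilon_m$. By (2.4.1) the same bound holds for $\Delta_m^\alpha(g-p_m)$. Hence

$$\sup_V|\Delta_m^\alpha g-\partial^\alpha g|\le Cm^q\epsilon_m . \tag{2}$$

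The right side tends to zero, and $C$ is the same for all $g$ obeying a given model.

**3.2. Models are closed.** *Suppose that $g_1,g_2,\dots$ obey one model, that $f$ is continuous, and that $g_i(z)\to f(z)$ at every rational $z$. Then $f$ obeys the model.*

For fixed $m$, the polynomials $p_{i,m}$ approximating $g_i$ are uniformly bounded on $V^*$. Pass to a diagonal subsequence along which, for every $m$, they converge uniformly on $V^*$ to a polynomial $p_m$. We may also assume that the points $\vartheta_i$ and the coefficients of the arcs in (d) converge.

The bounds $|f|\le B$ and $|f-p_m|\le B\epsilon_m$ hold at the rational points of $V^*$, and hence on all of $V^*$. It follows that $\limsup_i\sup_{V^*}|g_i-f|\le2B\epsilon_m$ for every $m$. Thus $g_i\to f$ uniformly on $V^*$.

Apply (3.1.2) to $g_i$ and to $f$, and let first $i$ and then $m$ tend to infinity. This shows that $Jg_i\to Jf$ uniformly on $V$. Conditions (a) and (c) pass to the limit. So does (d), whose equations are polynomial in $Jg(\vartheta)$ and the coefficients of the arc. Condition (b) follows at rational points, and then everywhere by continuity.

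**3.3. Equations of order $\tau-1$.** *Every $f\in\mathcal S$ of type $\tau$ obeys a model with $q=\tau-1$.*

In constructing $P$ we may assume that $\theta=0$ and $f(0)=0$. The function $f$ has $q+1$ continuous derivatives near $0$. Put $a=Jf(0)$, and let $I$ be the set of polynomials $p$ in $d$ variables, with rational coefficients, such that $p(a)=0$. We claim that

$$\text{the vectors }\nabla(p\circ Jf)(0),\ p\in I,\ \text{span }R^k. \tag{1}$$

Suppose not. Then some $\nu\ne0$ is orthogonal to all of them. With $\partial_\nu$ the directional derivative and $b=\partial_\nu Jf(0)$, this means that $\nabla p(a)\cdot b=0$ for all $p\in I$. Therefore

$$D(p(a))=\nabla p(a)\cdot b$$

is a well-defined map from the ring $\mathbb Q[a]$ to $R$. It is a derivation: it is additive and satisfies the product rule.

In characteristic zero, a derivation from a subring of a field into that field extends to the whole field. One extends it to fractions, sets it to zero on a transcendence basis, and extends it to the remaining algebraic extension (Lang (2002), VIII.5). So we may regard $D$ as a derivation of $R$. It is linear over $\mathbb Q$, and $Da^{(\alpha)}=b^{(\alpha)}$.

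Let $D$ act on the coefficients of real polynomials in $x$. Then $L=\partial_\nu-D$ is a derivation of the polynomial ring $R[x]$. Let $\mathfrak M$ be the ideal of polynomials vanishing at $0$, and let $G$ be the Taylor polynomial of $f$ of degree $q+1$.

The constant term of $LG$ is $\partial_\nu f(0)=0$. For $1\le|\alpha|\le q$, its coefficient of $x^\alpha$ is $(b^{(\alpha)}-Da^{(\alpha)})/\alpha!=0$. Thus

$$LG\in\mathfrak M^{q+1}. \tag{2}$$

Since $L\mathfrak M^j\subset\mathfrak M^{j-1}$ and $G(0)=0$, we obtain

$$(L^jG)(0)=0,\qquad 0\le j\le q+1. \tag{3}$$

Let $R[[\xi]]$ be the ring of formal power series. Define $\Lambda:R[x]\to R[[\xi]]$ and $U:R[[\xi]]\to R[[\xi]]$ by

$$\Lambda A=\sum_{j\ge0}\frac{(L^jA)(0)}{j!}\,\xi^j,\qquad U\Big(\sum_{i\ge0}c_i\xi^i\Big)=\sum_{i,j\ge0}\frac{D^jc_i}{j!}\,\xi^{i+j}.$$

By Leibniz's formula, both maps are ring homomorphisms. For a real constant $c$ we have $L^jc=(-D)^jc$, so $U\Lambda c=c$ by the binomial theorem. A homomorphism of $R[x]$ which fixes the constants is a substitution. Hence $U\Lambda A=A(\gamma(\xi))$ for every $A$, where

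$$\gamma^{(i)}(\xi)=U\Lambda x^{(i)}=\nu^{(i)}\xi+\text{higher powers of }\xi .$$

By (3), $G(\gamma(\xi))$ is divisible by $\xi^{q+2}$. Truncating $\gamma$ at degree $q+1$ gives an arc along which $f=o(\xi^{q+1})=o(\xi^\tau)$. This contradicts the definition of $\tau$ and proves (1).

Choose $k$ members of $I$, forming a map $p$, such that $p\circ Jf$ has a nonsingular Jacobian matrix $H$ at $\theta$. Choose a rational matrix $M$ such that $MH$ is within $1/4$ of the identity in operator norm, and put $P=Mp$. Then $P(Jf(\theta))=0$, and (c) holds near $\theta$ with $\vartheta=\theta$.

Take for $V$ a sufficiently small rational cube containing $\theta$. By the minimality of $\tau$, some arc has $f(\gamma(\xi))-f(\theta)=o(\xi^q)$. Truncating it and rescaling its parameter gives the arc in (d). All four conditions now hold if $B$ is large enough.

**3.4. Properties of the selected model and of the $Y_n$.** Let $h^*$ be the first model that $f$ obeys. From now on $V,q,B,P$ refer to $h^*$. By (b), $\vartheta=\theta$. By (d), $f(\gamma(\xi))-f(\theta)=o(\xi^q)$ along some arc, so

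$$q\le\tau-1. \tag{1}$$

Let $A_n$ be the event that $|Z_{n-1,i}-f(z_i)|<1/l_{n-1}$ for all $i\le l_{n-1}$. It is determined before stage $n$. Chebyshev's inequality gives

$$\Pr(A_n^c)\le\sigma^2\,l_{n-1}^4\,2^{1-n}. \tag{2}$$

There is a nonrandom $n_0$ such that, for $n\ge n_0$, the model used on $A_n$ is $h^*$. Indeed, on $A_n$ the function $g=f$ satisfies (2.5.1), and the other two requirements on $h^*$ hold for large $n$ by (3.1.1). If an earlier model is acceptable at some outcome in $A_n$, then some $g_n$ obeying it is within $2/l_{n-1}$ of $f$ at $z_1,\dots,z_{l_{n-1}}$. By 3.2 this is possible for only finitely many $n$. There are only finitely many earlier models, so $n_0$ exists.

Let $E_n$ denote expectation given the stages before $n$. On $A_n$, for $n\ge n_0$, each coordinate of $Y_n$ has conditional bias at most $Cm_n^q2^{-n/2}$, by (3.1.2). Its conditional variance is at most

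$$\sigma^2\sum_i\omega_i^2\,\frac{dW}{2^n|\omega_i|}=\sigma^2dW^22^{-n}.$$

Consequently

$$E_n\|Y_n-Jf(\Pi X_n)\|^2\le Cm_n^{2q}2^{-n}\qquad\text{on }A_n. \tag{3}$$

**3.5. Completion of the proof of Theorem 2.6.** Projections onto convex sets do not increase distances, and $P$ is Lipschitz on $\{\|y\|\le B\}$. For $n\ge n_0$, conditions (a) and (c) therefore give, on $A_n$,

$$\|X_{n+1}-\theta\|\le\tfrac12\|X_n-\theta\|+C\|Y_n-Jf(\Pi X_n)\| .$$

At every outcome, $\|X_{n+1}\|\le l_n$. Put $r_n=(E\|X_n-\theta\|^2)^{1/2}$. Minkowski's inequality, (3.4.2) and (3.4.3) yield

$$r_{n+1}\le\tfrac12r_n+C(m_n^q+l_n^3)2^{-n/2}.$$

By (3.1.1), $l_n^3\le8n\le Cm_n^q$. Since $m_n$ is nondecreasing, the numbers $\tilde r_n=2^{n/2}m_n^{-q}r_n$ satisfy $\tilde r_{n+1}\le2^{-1/2}\tilde r_n+C$, and so are bounded. For $2^{n+2}\le t<2^{n+3}$ we have $m_n\le m(t)$ and $2^{-n}<8/t$. Together with (3.4.1), this proves (2.6.1).

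**3.6. Two-point comparison.** Let the errors be normal. Consider the laws of the first $t$ observations, together with the randomization, under two functions $f$ and $\tilde f$. By the chain rule, their Kullback–Leibler divergence is at most $t\sup|f-\tilde f|^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most

$$t^{1/2}\sup|f-\tilde f|/(2\sigma). \tag{1}$$

Suppose that $\sup|f-\tilde f|\le\sigma t^{-1/2}$ and that the two points of minimum are at least $\delta$ apart. The open balls of radius $\delta/2$ about them are disjoint, and (1) is at most $1/2$. Hence at least one of the two functions, with its own $\theta$, satisfies

$$\Pr(\|\hat\theta_t-\theta\|\ge\delta/2)\ge1/4. \tag{2}$$

**3.7. Proof of Theorem 2.7.** Put $q=\tau-1$. Call $\varphi\in C^\tau(R)$ *centered at $b$* if $\partial^j\varphi(b)=0$ for $1\le j\le q$ and $|\partial^\tau\varphi-1|\le1/2$ everywhere. By Taylor's formula, and because $\tau$ is even, the function

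$$f(x)=\varphi(x^{(1)})+\sum_{j\ge2}(x^{(j)})^2 \tag{1}$$

is then convex, with a unique minimum of type $\tau$ at $be_1$. Also $|\partial^j\varphi(x)|\le2|x-b|^{\tau-j}$ for $1\le j\le q$.

*Moving the center.* Solving a triangular system, choose linear combinations $S_1,\dots,S_q$ of $\sin x,\dots,\sin^qx$ with $\partial^iS_j(0)=\delta_{ij}$ for $1\le i,j\le q$. Given $t$, put $\lambda=m(t)$ and $\delta=a\lambda^qt^{-1/2}$, with $a>0$ to be fixed. For $\varphi$ centered at $b$, let

$$\psi(x)=-\sum_{j=1}^q\lambda^{-j}\,\partial^j\varphi(b+\delta)\,S_j\big(\lambda(x-b-\delta)\big).$$

The derivatives of $\varphi+\psi$ of orders $1,\dots,q$ vanish at $b+\delta$.

By (3.1.1), $\delta\lambda\to0$ as $t\to\infty$. When $\delta\lambda\le1$, the coefficient of $S_j$ has absolute value at most

$$2\delta^{\tau-j}\lambda^{-j}=2\delta\lambda^{-q}(\delta\lambda)^{q-j}\le2at^{-1/2}.$$

The $S_j$ are trigonometric polynomials of degree at most $q$. We can therefore fix $a$, depending only on $q$ and $\sigma$, so that

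$$\sup|\partial^j\psi|\le\sigma t^{-1/2}(q\lambda)^j\qquad\text{for all }j\ge0. \tag{2}$$

*Construction of $f$.* Choose $t_1<t_2<\cdots$ in $T$. Write $\eta_i=t_i^{-1/2}$, and let $\lambda_i,\delta_i$ be the corresponding values of $\lambda,\delta$. By (3.1.1) the sequence can be taken so sparse that

$$\delta_i\lambda_i\le1,\qquad \sigma\eta_i(q\lambda_i)^\tau\le2^{-i-1},\qquad \eta_{i+1}\le\eta_i/5,\qquad \delta_{i+1}\le\delta_i/5. \tag{3}$$

Start with $\varphi_0(x)=x^\tau/\tau!$. Given $\varphi_{i-1}$, form $\psi$ with $t=t_i$. By (2) and (3), both $\varphi_{i-1}$ and $\varphi_{i-1}+\psi$ are centered, at points $\delta_i$ apart. Let $\varphi_i$ be one of the two for which the function (1) satisfies (3.6.2) at time $t_i$. Denote its center by $b_i$, and put $\psi_i=\varphi_i-\varphi_{i-1}$.

The series $\sum\psi_i$ converges uniformly together with its first $\tau$ derivatives. Thus $\varphi=\lim\varphi_i$ is centered at $b=\lim b_i$, and

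$$|b-b_i|\le\delta_i/4,\qquad \sup|\varphi-\varphi_i|\le\sigma\eta_i/4 .$$

Let $f$ be given by (1) with this $\varphi$. By (3.6.1), passing from $\varphi_i$ to $\varphi$ changes probabilities at time $t_i$ by at most $1/8$. Under $f$, therefore, $\Pr(\|\hat\theta_{t_i}-\theta\|\ge\delta_i/4)\ge1/8$. The risk at $t_i$ is at least $\delta_i^2/128$, which gives (2.7.1).

*Smoothness of $f$.* Fix $m\ge\tau$ and consider the interval $|x-b|\le1/(2eq)$. If $\lambda_i\le m$, then by (2) and $m!\ge(m/e)^m$, the Taylor polynomial of $\psi_i$ at $b$ of degree $m-1$ has error at most $\sigma\eta_i2^{-m}$ there. If $\lambda_i>m$, then $\eta_i<\epsilon_m$ by (2.1.1), so all such $\psi_i$ together contribute at most $\frac54\sigma\epsilon_m$. The total error is $O(\epsilon_m)$, and hence $f\in\mathcal S$.

Finally, let $\epsilon_m=2^{-m}$. Then $\lambda_i\le1+\log t_i$, so $\sum\eta_ie^{\lambda_i/4}<\infty$. Since $\lambda^j\le j!\,4^je^{\lambda/4}$, (2) gives $\sup|\partial^j(\varphi-\varphi_0)|\le Cj!(4q)^j$ with $C$ independent of $j$. Hence $f\in\mathcal A$. If $\tau=2$, we also have $1/2\le\varphi''\le3/2$, and so $f\in\mathcal C$.

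**3.8. Proof of Theorem 2.9(i).** Let $K$ be the countable field generated by the Taylor coefficients of the given shapes. Use $\epsilon_m=2^{-m}$, allow $P$ to have coefficients in $K$, and replace (d) by:

(d′) For some polynomial vector field $w$ of degree at most $q$, with coefficients bounded by $B$ and $\|w(\vartheta)\|=1$, all derivatives of $w\cdot\nabla g$ of orders $0,\dots,q-1$ vanish at $\vartheta$.

The models are still countable, and 3.2 holds with the same proof. For $f\in\mathcal A_F$, condition (d′) forces $q\le\kappa(F)$, and it can be met with $q=\kappa(F)$. So 3.4 and 3.5 give the result once we prove (3.3.1) over $K$ with $q=\kappa(F)$.

Suppose that it fails, again with $\theta=0$ and $f(0)=0$. As in 3.3 we obtain $\nu\ne0$ and a derivation $D$ for which (3.3.2) holds. Now $D$ vanishes on $K$.

Write $f=F\circ\Phi$, and let $F_1,\Phi_1$ be the Taylor polynomials of $F,\Phi$ of degree $q+1$. Then $G-F_1\circ\Phi_1\in\mathfrak M^{q+2}$. Since $L$ annihilates the coefficients of $F_1$,

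$$(\nabla F_1)(\Phi_1)\cdot L\Phi_1=L(F_1\circ\Phi_1)\in\mathfrak M^{q+1}.$$

Moreover $(L\Phi_1)(0)=\partial_\nu\Phi(0)\ne0$. The analytic field $w=(L\Phi_1)\circ\Phi^{-1}$ therefore satisfies (2.8.1) with exponent $\kappa(F)+1$, a contradiction.

**3.9. Proof of Theorem 2.9(ii).** After rescaling, $F$ is analytic on a neighborhood of $\{\|y\|\le2\}$ and positive on that ball except at $0$. Put $\kappa=\kappa(F)$, and take $w$ as in (2.8.1) with $\|w(0)\|=1$.

Consider the bounded holomorphic maps from the complex ball $\{\|z\|<2\}$ to $\mathbb C^k$ which are real at real points. With the supremum norm they form a real Banach space. Let $\mathcal U$ be its open ball of radius $1/2$ about zero.

By Cauchy's estimate, each $g\in\mathcal U$ is $\frac12$-Lipschitz on the closed real unit ball. So $\Phi_g(x)=x+g(x)$ has a nonsingular Jacobian and exactly one zero $\theta_g$ in that ball, with $\|\theta_g\|<1/2$. Let $\pi$ be the projection onto the ball, and put $f_g=F\circ\Phi_g\circ\pi$. Then $f_g\in\mathcal A_F$, with point of minimum $\theta_g$.

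Both $\theta_g$ and $f_g$, the latter in the supremum norm, depend continuously on $g$. By (3.6.1), so does

$$\mathcal R_t(g)=E_{f_g}\min(1,\|\hat\theta_t-\theta_g\|^2).$$

Put $\lambda=(\log t)/(8k\kappa)$ and $\delta_t=a\lambda^\kappa t^{-1/2}$. For $g\in\mathcal U$ define

$$\chi(z)=\prod_{j=1}^k\Big(\frac{\sin z^{(j)}}{z^{(j)}}\Big)^{\kappa},\qquad \psi_t(z)=\delta_t\,\chi\big(\lambda(z-\theta_g)\big)\,w(\Phi_g(z)).$$

Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$, the norm of $\psi_t$ is at most $C\delta_tt^{1/4}$. This tends to zero, so $g+\psi_t\in\mathcal U$ for large $t$.

For real $x$ we have $|\chi(x)|\le1$ and $\|x\|^\kappa|\chi(x)|\le k^{\kappa/2}$. On the real unit ball, $\|\Phi_g(x)\|\le\frac32\|x-\theta_g\|$. Taylor's formula for $F$ and (2.8.1) now give

$$\sup|f_{g+\psi_t}-f_g|\le C(\delta_t\lambda^{-\kappa}+\delta_t^2),$$

where $C$ depends only on $F$, $w$ and $k$. With $a=\sigma/(2C)$, the right side is at most $\sigma t^{-1/2}$ for large $t$.

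On the other hand $\Phi_{g+\psi_t}(\theta_g)=\delta_tw(0)$, so $\|\theta_{g+\psi_t}-\theta_g\|\ge2\delta_t/3$. By (3.6.2), for large $t$,

$$\max\{\mathcal R_t(g),\mathcal R_t(g+\psi_t)\}\ge\delta_t^2/36 .$$

Consequently each of the relatively closed sets

$$\{g\in\mathcal U:\ \mathcal R_t(g)\le\delta_t^2/40\ \text{ for all }t\ge N\},\qquad N=2,3,\dots,$$

has empty interior. By Baire's theorem some $g\in\mathcal U$ lies in none of them. Then $f_g$ is the required function.

**3.10. Proof of Theorem 2.9(iii).** Write $x,y,z$ for the coordinates. Repeat the construction in 3.7 with $\epsilon_m=2^{-m}$ and $\tau=6$, replacing (3.7.1) by

$$f(x,y,z)=\varphi(x)+y^4+z^4+e^xy^2z^2.$$

The points of minimum, and the differences between the functions compared, have the same form as before. For any given procedure we thus obtain an $f\in\mathcal A$ whose risk is not $o(t^{-1}\log^{10}t)$.

Suppose that $w\cdot\nabla f$ vanishes to order at least 5 at $\theta=(b,0,0)$. Its Taylor coefficients of $y^3$ and $z^3$ give $w^{(2)}(\theta)=w^{(3)}(\theta)=0$. Those of $y^4$ and $z^4$ give $\partial_yw^{(2)}(\theta)=\partial_zw^{(3)}(\theta)=0$. The coefficient of $y^2z^2$ then gives $w^{(1)}(\theta)=0$, so $w(\theta)=0$.

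The shape of $f$ therefore has $\kappa\le4$, and (2.9.1) would require the risk to be $O(t^{-1}\log^8t)$. This contradiction completes the proof.
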